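# The Covering Number and Unique Continuation

Claude

*Autonomous unpublished manuscript*

Zhou showed that for many analytic convolution type kernels on $[0,1]^n$, the logarithm of the covering number of the unit ball of the reproducing kernel Hilbert space is $O((\ln 1/\eta)^{n+1})$. We ask what such a bound implies by itself. It does not imply analyticity, and on the line it does not imply differentiability. We prove that it nevertheless excludes bump functions from the space. For radial kernels it forces every function in the space to be determined by its values on any open set. Both conclusions hold under an integral condition of Denjoy–Carleman type on the covering number, and this condition is best possible. We also find the sharp condition for unique continuation without radial symmetry, and the sharp modulus of stability for radial kernels under Zhou's bound.

*Key Words:* Learning Theory; covering number; reproducing kernel Hilbert space; unique continuation; quasi-analyticity.

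## 1. INTRODUCTION

In Learning Theory the size of a hypothesis set $S$ is measured by its **covering number** $\mathcal N(S,\eta)$, the least number of balls of radius $\eta$ needed to cover it. Small covering numbers give good sample bounds. This paper is about what must be given up to obtain them.

Let $\mu$ be a symmetric probability measure on $\mathbb R^n$, and consider the **convolution type kernel**
$$K(x,y)=k(x-y),\qquad k(x)=\int e^{i\xi\cdot x}\,d\mu(\xi).$$
We do not assume that $\mu$ has a density or that $K$ is strictly positive definite. The reproducing kernel Hilbert space $\mathcal H_K$ consists of the real functions
$$f(x)=\int e^{i\xi\cdot x}g(\xi)\,d\mu(\xi),\qquad \|f\|_K=\|g\|_{L^2(\mu)}. \tag{1.1}$$
Translations are isometries of $\mathcal H_K$, and $\|f\|_\infty\le\|f\|_K$. Let $B_1$ be the unit ball and $X=[0,1]^n$. We regard $B_1|_X$ as a subset of $C(X)$ and write
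$$E(t):=\ln\mathcal N(B_1|_X,e^{-t}),\qquad t\ge1 .$$

Zhou [14] proved that
$$E(t)\le A\,t^{n+1} \tag{1.2}$$
when $\hat k$ decays exponentially at a sufficiently high rate. Kühn [7] later showed that for Gaussian kernels the true order is smaller by a factor $(\ln t)^n$. All these kernels are analytic, so their functions cannot be modified locally. The compactly supported kernels in [14] allow local modification, but their covering numbers are far larger.

This suggests the following question. *Can a kernel satisfy (1.2) and still allow local modification, or does a small covering number by itself make the space rigid?*

For general Mercer kernels there is no rigidity. Adding $\psi(x)\psi(y)$ to a kernel puts the bump function $\psi$ into the space and preserves (1.2). For convolution type kernels one cannot argue through analyticity, since a nowhere differentiable kernel can satisfy (1.2); see Example 1.

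We show that translation invariance forces rigidity all the same. The answer is expressed by the conditions
$$\int_1^\infty\Big(\frac{t}{E(t)}\Big)^{1/m}dt=\infty. \tag{$D_m$}$$
Note that (1.2) implies $(D_n)$. We say that $\mathcal H_K$ has **unique continuation** if no nonzero $f\in\mathcal H_K$ vanishes on a nonempty open set. We prove the following.

- For every convolution type kernel, $(D_1)$ implies unique continuation (Theorem 2).
- For radial kernels, the weaker condition $(D_n)$ suffices (Theorem 3).
- For every convolution type kernel, $(D_n)$ implies that a function vanishing near the boundary of a bounded open set vanishes inside it. A local version also holds (Theorem 5).

In each statement the condition on $E$ is best possible (Example 2).

Earlier criteria are stated in terms of $\mu$. The theorems of Ingham [3], Levinson and Beurling (see [6]) use its decay. Karvonen [4] applied results of this kind to decide when $\mathcal H_K$ contains bump functions. On the line, unique continuation means that $\mu$ has exponential type zero, and Poltoratski [9] characterized the type by weighted sequences in the support of $\mu$. We do not use that theory, which is one-dimensional and qualitative. We know of no earlier criterion in terms of the covering number.

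Condition $(D_n)$ is weaker than the classical decay condition. Suppose that $\mu(|\xi|>R(t))\le e^{-2t}$ with $R$ nondecreasing. Taylor expansion gives $E(t-2)=O(t(R(t)+t)^n)$, so $\int^\infty dt/R(t)=\infty$ implies $(D_n)$. Example 1 shows that the converse fails in every dimension.

The question has a meaning for learning. Unique continuation says that the functions $K(x,\cdot)$, with $x$ in any open set, span a dense subspace. Hence the posterior variance of the associated Gaussian process tends to zero everywhere when the data fill one small ball. Vazquez and Bect [11] introduced the no-empty-ball property to exclude such behavior, and Karvonen and Oates [5] recommend avoiding analytic kernels because of it. By Theorem 5, no convolution type kernel with the no-empty-ball property satisfies (1.2).

The following special case shows how precise the results are.

**Proposition 1.** *Let $k$ be radial (for $n=1$ this is no restriction), and suppose that $E(t)=O(t^{n+1}(\ln t)^a)$ as $t\to\infty$.*

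(i) *If $a\le n$, then $\mathcal H_K$ has unique continuation. For every $a>n$, some compactly supported radial $C^\infty$ kernel satisfies the hypothesis.*

(ii) *Let $a=0$ and let $D$ be a ball. There are $C,c>0$ such that every $f\in B_1$ with $\|f\|_{C(D)}\le\eta\le1/e$ satisfies*
$$\|f\|_{C(X)}\le\begin{cases}C\eta^{c},& n=1,\\[2pt] C\exp\{-c(\ln 1/\eta)^{1-1/n}\},& n\ge2.\end{cases}$$
*The exponent $1-1/n$ cannot be increased.*

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the kernel and on the sets involved.

## 2. KERNELS WITH SMALL COVERING NUMBERS

We begin with two examples that mark the limits of what can be proved. Both use the usual volume bound: if every $f\in B_1$ is within $e^{-t}/2$ of a fixed $m$-dimensional subspace of $C(X)$, then
$$E(t)\le m(t+3). \tag{2.1}$$

**Example 1.** *For $n=1$, the nowhere differentiable Weierstrass function $k(x)=\sum_{j\ge1}2^{-j}\cos(4^jx)$ satisfies (1.2).*

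*For $n\ge2$, let $\mu$ place mass $m_j=c_0e^{-2^{j+1}}$ uniformly on the sphere of radius $R_j=2^{jn/(n-1)}$, for each $j\ge1$. Here $c_0$ normalizes $\mu$. Then (1.2) holds, but*
$$|\partial_1^{2p}k(0)|\ge(cp)^{2pn/(n-1)},\qquad p\in\mathbb N.$$
*Thus the derivatives of $k$ violate Carleman's condition for quasi-analyticity.*

*Proof.* For $n=1$, the frequencies $\pm4^j$ with $j>J$ contribute at most $2^{-J/2}$ to a function in $B_1$. So (2.1) applies with $m=O(t)$.

Let $n\ge2$ and split $f\in B_1$ according to the spheres. Those with $2^j>2t$ contribute $O(e^{-2t})$ in total. On each remaining sphere, replace $e^{i\xi\cdot x}$ by its Taylor polynomial of degree $\lceil C(R_j+t)\rceil$. The error on $X$ is at most $e^{-2t}$.

Polynomials of degree $M$ restricted to a sphere form a space of dimension $O(M^{n-1})$. Hence (2.1) applies for large $t$ with
$$m\le C\sum_{2^j\le2t}(R_j+t)^{n-1}=O(t^n).$$
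For the last assertion, keep only one sphere with $p\le 2^j\le2p$ in $\int\xi_1^{2p}d\mu$. ∎

The second example is an infinite convolution in the manner of Ingham [3].

**Example 2.** *Let $H>0$ be nondecreasing, with $\int_1^\infty(t/H(t))^{1/n}dt<\infty$. Then there is a radial $C^\infty$ kernel $k$, supported in $|x|\le1/4$, with $\hat k>0$ almost everywhere and $E(t)=o(H(t))$.*

*Proof.* The numbers $a_j=2^j(2^j/H(2^j))^{1/n}$ are summable. Choose a summable sequence $b_j\ge j^{-2}$ with $b_j/a_j\to\infty$. Replacing $b_j$ by $\sum_{i\ge j}2^{j-i}b_i$, we may assume that $R_j:=2^j/b_j$ increases. Then
$$R_j\le j^22^j,\qquad 2^jR_j^n=o(H(2^j)).$$

Let $\varphi$ be the Fourier transform of the uniform probability measure on a centered ball. Take its radius $r_0$ so large that $|\varphi(\xi)|\le1/(e|\xi|)$. Define
$$\hat k(\xi)=c_0\prod_{j\ge j_0}\varphi(\xi/R_j)^{2^{j+3}},$$
with $c_0$ chosen so that $k(0)=1$. The support of $k$ has radius at most $8r_0\sum_{j\ge j_0}b_j$, which is less than $1/4$ for large $j_0$. The function $\hat k$ is entire, nonnegative and not identically zero. Moreover,
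$$\hat k(\xi)\le c_0\big(R_j/(e|\xi|)\big)^{2^{j+3}},\qquad j\ge j_0.$$
In particular, $k\in C^\infty$.

On $[-1,1]^n$ the function $k$ equals its periodization with period $2$. Therefore
$$K(x,y)=2^{-n}\sum_{\alpha\in\mathbb Z^n}\hat k(\pi\alpha)e^{i\pi\alpha\cdot(x-y)},\qquad x,y\in X.$$
For large $j$, the coefficients with $\pi|\alpha|>R_j$ have sum at most $CR_j^ne^{-2^{j+3}}\le e^{-6\cdot2^j}$. So each $f\in B_1$ is within $e^{-3\cdot2^j}$ of a fixed space of dimension $O(R_j^n)$. By (2.1), for $2^j\le t\le2^{j+1}$,
$$E(t)\le E(2^{j+1})\le C2^jR_j^n=o(H(t)).\qquad∎$$

Example 2 shows that $(D_n)$ cannot be weakened in Theorems 3 and 5.

Now let $k_1$ be the kernel of Example 2 on the line. The kernel $k_1(x_1)$ on $\mathbb R^n$ has the same covering number and vanishes on a half-space. So $(D_1)$ cannot be weakened in Theorem 2, in any dimension.

Finally, take $H(t)=t^3$ and average $k_1(x_1)$ with a Gaussian. For $n\ge2$ this gives a strictly positive definite kernel that satisfies (1.2) and lacks unique continuation. So radial symmetry cannot be dropped from Theorem 3.

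## 3. EXTRAPOLATION BY MEANS OF THE COVERING NUMBER

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator $L_K$ on $L^2(X)$. Their sum is $1$. We shall work with the nondecreasing function
$$d(t):=\min\Big\{m\ge1:\ \sum_{j>m}\lambda_j\le e^{-2t}\Big\}.$$
It is controlled by the covering number through a Gram matrix argument. Lower bounds of this type appear in [7, 15].

**Lemma 3.1.** *For $t\ge1$,*
$$\min\{d(t),\lfloor e^{2t}\rfloor\}\le E(3t)/t.$$
*Consequently $(D_m)$ implies $\int_1^\infty d(t)^{-1/m}dt=\infty$, and $E(t)=O(t^{m+1})$ implies $d(t)=O(t^m)$.*

*Proof.* Let $p$ be the minimum on the left, and write $K_x=K(x,\cdot)$. The operator $\int_XK_x\otimes K_x\,dx$ on $\mathcal H_K$ has the same nonzero eigenvalues as $L_K$. Hence every subspace $V$ of dimension less than $p$ satisfies
$$\int_X\operatorname{dist}(K_x,V)^2dx\ge\sum_{j\ge p}\lambda_j>e^{-2t}.$$
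Choosing points one at a time, we obtain $x_1,\dots,x_p\in X$ with $\det(K(x_i,x_j))\ge e^{-2tp}$.

Evaluation at these points maps $B_1$ onto an ellipsoid in $\mathbb R^p$ of volume at least $e^{-tp}(2/\sqrt p)^p$. This ellipsoid is covered by $e^{E(3t)}$ cubes of side $2e^{-3t}$. Thus
$$E(3t)\ge p\big(2t-\tfrac12\ln p\big)\ge pt.$$
The consequences follow because $\lfloor e^{2t}\rfloor^{-1/m}$ is integrable and $e^{2t}$ outgrows every power of $t$. ∎

The main estimate of this section holds for every convolution type kernel on the line. For finite exponential sums there are extrapolation bounds in terms of the number of frequencies; see Nazarov [8] and Zhang [13]. Here the spectrum is arbitrary, and the bound involves only
$$\Gamma(\eta):=\ln\det(I+\eta^{-2}L_K)=\sum_j\ln(1+\lambda_j/\eta^2).$$

**Theorem 1.** *Let $n=1$, $0<\ell\le1$, $\eta>0$ and $\gamma=\Gamma(\eta)/\ell$. Suppose that $f\in B_1$ and $|f|\le\eta$ on an interval of length $\ell$. Then at distance $h>0$ from this interval,*
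$$|f|\le2\eta\sqrt\gamma\,\Big(1+\sqrt{e\gamma h}\;e^{2\sqrt{\gamma h}}\Big)\le4\eta\sqrt\gamma\,e^{3\sqrt{\gamma h}}. \tag{3.1}$$

*Proof.* By translation and reflection, we may take the interval to be $[-\ell,0]$ and estimate $f(h)$. It is enough to prove (3.1) for every $\gamma>\Gamma(\eta)/\ell$. We use the prediction polynomials of Szegő's theory [2].

Let $J$ be a large integer, $s=h/J$ and $N=\lfloor\ell/s\rfloor$. Let $T_p$ be the $p\times p$ Toeplitz matrix with entries $\delta_{ij}+s\eta^{-2}k((i-j)s)$. The numbers
$$e_p=\frac{\det T_{p+1}}{\det T_p}=\min\{a^TT_{p+1}a:\ a=(a_0,\dots,a_p),\ a_0=1\}$$
are nonincreasing, so $e_N\le(\det T_N)^{1/N}$.

As $J\to\infty$, $\det T_N$ converges to the Fredholm determinant of $I+\eta^{-2}L_K$ on $L^2[0,\ell]$. Indeed, its expansion in principal minors consists of Riemann sums for the Fredholm series, dominated by Hadamard's inequality. The limit is at most $e^{\Gamma(\eta)}$. Hence $e_N\le1+\gamma s$ for large $J$, and the minimizer satisfies
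$$\sum_{p=1}^Na_p^2\le\gamma s,\qquad\Big\|\sum_{p=0}^Na_pK_{-ps}\Big\|_K\le\eta\sqrt\gamma. \tag{3.2}$$

Put $P(z)=\sum_pa_pz^p$. The minimized form is the integral of $|P|^2$ against a positive measure on the unit circle. Since $T_{N+1}$ is real, complex coefficients give the same minimum. It follows that $P$ has no zero in the open disk. Otherwise, reflecting that zero in the circle would preserve $|P|$ on the circle and increase $|P(0)|$.

Thus $u=\ln|P|^2$ is the Poisson integral of its boundary values, which have mean zero. On the circle,
$$-u\le1+(e^u-1-u).$$
The bracket is nonnegative, and its mean is at most $\gamma s$ by (3.2). The Poisson kernel at radius $r$ is at most $2/(1-r)$. Therefore
$$|1/P(z)|\le M:=\exp\Big\{\frac12+\frac{\gamma s}{1-r}\Big\},\qquad|z|=r<1 .$$
Write $1/P=\sum_jb_jz^j$. Parseval's identity applied to $1/P-1=(1-P)/P$ gives $\sum_{j\ge1}b_j^2r^{2j}\le M^2\gamma s$. Hence
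$$\sum_{j=0}^J|b_j|\le1+\sqrt{\gamma h}\,Mr^{-J}. \tag{3.3}$$

By (3.2) and translation invariance,
$$\Big|\sum_{p=0}^Na_pf((j-p)s)\Big|\le\eta\sqrt\gamma,\qquad j\ge1.$$
The terms with $p\ge j$ involve only points of $[-\ell,0]$. Their sum is therefore at most $\eta\sqrt{N\gamma s}\le\eta\sqrt\gamma$ in modulus. So every coefficient of the power series $P(z)\sum_{j\ge1}f(js)z^j$ is bounded by $2\eta\sqrt\gamma$. Multiplying by $1/P$ and using (3.3), we get
$$|f(h)|\le2\eta\sqrt\gamma\,\big(1+\sqrt{\gamma h}\,Mr^{-J}\big).$$
Take $r=1-s\sqrt{\gamma/h}$ and let $J\to\infty$. Then $Mr^{-J}\to\exp\{\frac12+2\sqrt{\gamma h}\}$, which gives the first inequality in (3.1). The second follows from $w\le e^{w-1}$. ∎

We now spread smallness in steps, as in Bang's approach [1] to the Denjoy–Carleman theorem. Theorem 1 replaces the bounds on derivatives.

**Lemma 3.2.** *Let $n=1$.*

(a) *If $\int_1^\infty dt/d(t)=\infty$, then $\mathcal H_K$ has unique continuation.*

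(b) *If $d(t)=O(t)$, then for any nondegenerate compact intervals $I,I'$ there are $C,\alpha>0$ such that $\|f\|_{C(I')}\le C\|f\|_{C(I)}^\alpha$ for all $f\in B_1$.*

*Proof.* Fix $0<\ell\le1$. Set $h(t)=\ell t/(576\,d(t))$ if $d(t)\le t^2$, and $h(t)=0$ otherwise. For $t\ge1$ we have
$$\Gamma(e^{-t})\le d(t)\ln(1+e^{2t})+1\le4t\,d(t).$$
Apply Theorem 1 with $\eta=e^{-t}$. If $d(t)\le t^2$ and $t\ge t_0(\ell)$, then $4\sqrt\gamma\le e^{t/4}$ and $3\sqrt{\gamma h(t)}\le t/4$. So for all $t\ge t_0(\ell)$ and $f\in B_1$ the following holds.

> If $|f|\le e^{-t}$ on an interval of length at least $\ell$, then $|f|\le e^{-t/2}$ on that interval enlarged by $h(t)$ at each end.

Suppose that $f$ vanishes on an interval of length $\ell$. Apply this statement with $t=2^q,2^{q-1},\dots,2^{p+1}$, where $2^p\ge t_0(\ell)$. We obtain $|f|\le e^{-2^p}$ up to the distance
$$\sum_{j=p+1}^qh(2^j)\ge\frac{\ell}{576}\sum_{j=p+1}^q\Big(\frac{2^j}{d(2^j)}-2^{-j}\Big).$$
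Under the hypothesis of (a), this tends to infinity with $q$. Letting $q\to\infty$ and then $p\to\infty$ gives $f=0$.

Under the hypothesis of (b), $h(t)\ge c$ for large $t$. So a fixed number $i$ of steps leads from $I$ to an interval containing $I'$. This proves (b) with $\alpha=2^{-i}$ when $\|f\|_{C(I)}$ is small. The remaining case follows from $|f|\le1$. ∎

**Theorem 2.** *Let $n\ge1$. If $(D_1)$ holds, then $\mathcal H_K$ has unique continuation. If $E(t)=O(t^2)$, then for every ball $D$ there are $C,\alpha>0$ with*
$$\|f\|_{C(X)}\le C\|f\|_{C(D)}^\alpha,\qquad f\in B_1.$$

*Proof.* The restriction of $B_1$ to any line parallel to the $i$th coordinate axis is the unit ball for the kernel $s\mapsto k(se_i)$. Its covering number on $[0,1]$ is at most that of $B_1|_X$. So Lemmas 3.1 and 3.2 apply on all these lines, with the same constants. Start from a small box and extend it in one coordinate direction at a time. ∎

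## 4. RADIAL KERNELS

In this section $n\ge2$ and $k$ is radial. Restriction to lines is now too wasteful. Instead we construct a kernel on the line whose function $d$ is at most about the $n$th root of the original one.

We use the following form of the Paley–Wiener theorem. Let $\Psi$ be even and entire with $|\Psi(z)|\le Ce^{r|\operatorname{Im}z|}$, and let $Y$ be a polynomial. Then $Y(\xi)\Psi(|\xi|)$ is the Fourier transform of a distribution supported in $|x|\le r$. This holds because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$ for $\zeta\in\mathbb C^n$.

Fix $0<\delta\le1/4$ and put
$$q(z)=\frac{z-\sin z}{z^3},\qquad\omega(z)=q(\delta z/n)^n .$$
Then $\omega$ is even and entire, and $|\omega(z)|\le Ce^{\delta|\operatorname{Im}z|}$. On the real line it is positive and comparable to $(1+z^2)^{-n}$.

Let $\nu$ be the image of $\mu$ under $\xi\mapsto|\xi|$. Define
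$$\kappa(s)=c_0\int\cos(\rho s/2)\,\frac{\omega(\rho)^2}{1+\rho^2}\,d\nu(\rho),\qquad s\in\mathbb R,$$
with $c_0$ chosen so that $\kappa(0)=1$. Write $L_\kappa$, $\lambda_j'$ and $d_\kappa$ for the objects of Section 3 associated with $\kappa$.

**Lemma 4.1.** *For $t\ge1$ we have $d_\kappa(t)\le C\,d(t+C)^{1/n}$.*

*Proof.* Center the unit interval and the unit cube at the origin. Let $p\ge1$. The operator $L_\kappa$ commutes with reflection. So there is a space $V\subset L^2[-\frac12,\frac12]$ of dimension $2p$, consisting of functions of one parity, on which
$$\langle L_\kappa v,v\rangle=c_0\int|\hat v(\rho/2)|^2\frac{\omega(\rho)^2}{1+\rho^2}\,d\nu(\rho)\ge\lambda'_{4p}\|v\|_2^2 .$$
Put $\Psi_v(z)=\hat v(z/2)\omega(z)$ in the even case, and $\Psi_v(z)=\hat v(z/2)\omega(z)/z$ in the odd case. The map $v\mapsto\Psi_v$ is injective. Each $\Psi_v$ is even, entire and $O(e^{|\operatorname{Im}z|/2})$, and $|\Psi_v|\le\|v\|_2\,\omega$ on $\mathbb R$. Hence
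$$\int|\Psi_v(|\xi|)|^2d\mu(\xi)\ge c\lambda'_{4p}\int_{\mathbb R^n}|\Psi_v(|\xi|)|^2d\xi, \tag{4.1}$$
with $c$ independent of $p$.

Let $l\le2p$ be even. The functions $v\in V$ for which $\Psi_v$ vanishes to order at least $l$ at $0$ form a subspace $V_l$ of dimension at least $p$. Let $Y$ run through a basis of the homogeneous harmonic polynomials of degree $l$, orthonormal for the normalized measure on the unit sphere. For $v\in V_l$, the function
$$U(\xi)=Y(\xi)|\xi|^{-l}\Psi_v(|\xi|)$$
is the Fourier transform of an $L^2$ function supported in $|x|\le\frac12$.

Both $\mu$ and Lebesgue measure are rotation invariant. With respect to either of them, $U$ has the same norm as $\Psi_v(|\xi|)$, and functions $U$ with different $Y$ are orthogonal. So the inequality (4.1) holds on the span of all the $U$.

The number of basis harmonics of even degree at most $2p$ is $\binom{2p+n-1}{n-1}$; see [10, Chapter IV]. The span therefore has dimension at least
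$$m(p):=p\binom{2p+n-1}{n-1}\ge\frac{p^n}{(n-1)!}.$$
Since $\langle L_Ku,u\rangle=\int|\hat u|^2d\mu$, the min–max principle gives $\lambda_{m(p)}\ge c\lambda'_{4p}$. As $m$ is strictly increasing,
$$\sum_{j\ge4p}\lambda_j'\le4\sum_{i\ge p}\lambda'_{4i}\le C\sum_{j\ge m(p)}\lambda_j .$$
Now take the least $p$ with $m(p)>d(t+C_1)$, where $C_1$ is a large constant. Then $d_\kappa(t)\le4p$, which proves the lemma. ∎

The kernel $\kappa$ describes the time dependence of solutions of the wave equation with initial data in $\mathcal H_K$. This lets us transfer the results of Section 3.

**Theorem 3.** *If $k$ is radial and $(D_n)$ holds, then $\mathcal H_K$ has unique continuation.*

*Proof.* Let $f$ be given by (1.1). After a translation, suppose that $f=0$ on $|x|\le4\delta$, with $\delta\le1/4$. By Lemmas 3.1, 4.1 and 3.2, the space $\mathcal H_\kappa$ has unique continuation. Put
$$u(x,s)=\int e^{i\xi\cdot x}\cos(s|\xi|/2)\,\omega(|\xi|)^2g(\xi)\,d\mu(\xi).$$
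Since $(1+\rho^2)\omega(\rho)^2$ is bounded, $u(x,\cdot)\in\mathcal H_\kappa$ for every $x$.

For fixed $s$, the function $u(\cdot,s)$ is the convolution of $f$ with a continuous function supported in $|x|\le|s|/2+2\delta$. So $u(x,s)=0$ when $|x|\le\delta$ and $|s|\le2\delta$. Unique continuation in $s$ gives $u(x,s)=0$ for $|x|\le\delta$ and all real $s$.

A finite complex measure on $[0,\infty)$ is determined by its cosine transform, and $\omega>0$. Hence for every $R$,
$$\int_{|\xi|\le R}e^{i\xi\cdot x}g(\xi)\,d\mu(\xi)=0,\qquad|x|\le\delta.$$
The left side is entire in $x$, so it vanishes identically. Letting $R\to\infty$ gives $f=0$. ∎

On the line, (1.2) gives Hölder stability, just as for analytic functions. In higher dimensions the stability is weaker.

**Theorem 4.** *Let $n\ge2$, let $k$ be radial and satisfy (1.2), and let $D$ be a ball. There are $C,c>0$ such that for $f\in B_1$ and $T\ge1$,*
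$$\|f\|_{C(D)}\le e^{-T}\quad\Longrightarrow\quad\|f\|_{C(X)}\le C\exp\{-cT^{1-1/n}\}.$$
*For the kernel of Example 1 and a suitable ball $D$, the exponent $1-1/n$ cannot be increased.*

*Proof.* Translate so that $D\supset\{|x|\le4\delta\}$ and the cube lies in $|x|\le b$. We may assume that $T$ is large. By Lemmas 3.1 and 4.1, $d(t)=O(t^n)$ and $d_\kappa(t)=O(t)$.

We first show that
$$\mu(|\xi|>R)\le C\exp\{-cR^{1-1/n}\}. \tag{4.2}$$
Let $m$ denote the left side. Let $L'\le L_K$ be the operator corresponding to the part of $\mu$ in $|\xi|>R$. Its trace is $m$. By rotation invariance, this part of $\mu$ gives mass at most $CmR^{1-n}$ to each unit ball.

For $u$ supported in the cube we have $|\hat u|^2\le C|\hat u|^2*|\hat\psi|$, where $\psi$ is a fixed smooth cutoff equal to $1$ on the cube. Hence $\|L'\|\le CmR^{1-n}$. It follows that
$$e^{-2t}\ge\sum_{j>d(t)}\lambda_j\ge m\big(1-Cd(t)R^{1-n}\big).$$
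Taking $t=cR^{1-1/n}$ with $c$ small proves (4.2).

Next let $\kappa_0(s)=\int\cos(\rho s/2)\,d\nu(\rho)$. Splitting $\nu$ at $\rho=t^3$ gives
$$L_{\kappa_0}\le Ct^{12n+6}L_\kappa+L'',$$
where $L''\ge0$ has trace at most $Ce^{-ct^{3/2}}$ by (4.2). Hence $d_{\kappa_0}(t)\le d_\kappa(2t)=O(t)$ for large $t$.

For each $x$, the function
$$v(x,s)=\int e^{i\xi\cdot x}\cos(s|\xi|/2)\,g(\xi)\,d\mu(\xi)$$
of $s$ lies in the unit ball of $\mathcal H_{\kappa_0}$. By (4.2), each derivative of $f$ is bounded uniformly over $f\in B_1$.

Let $\chi$ be a smooth cutoff supported in $|x|\le4\delta$ and equal to $1$ on $|x|\le3\delta$. The multiplier $\cos(s|\xi|/2)$ acts by convolution with a distribution supported in $|x|\le|s|/2$. So for $|x|\le\delta$ and $|s|\le2\delta$ we may replace $f$ by $\chi f$. Interpolating between Sobolev norms, we get
$$|v(x,s)|\le C\|\widehat{\chi f}\|_1\le C\|\chi f\|_2^{1/2}\|\chi f\|_{H^{2n}}^{1/2}\le Ce^{-T/2}.$$
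By Lemma 3.2(b), for every fixed $S\ge2$ there is an $\alpha>0$ with
$$|v(x,2s)|\le Ce^{-\alpha T},\qquad|x|\le\delta,\ |s|\le S. \tag{4.3}$$

Put $R=\alpha T/S$. Let $M$ be the convolution of the indicator of $[-2R,2R]$ with the centered Gaussian density of variance $R/S$. Then $0\le M\le1$. We have $1-M\le2e^{-SR/2}$ on $[0,R]$ and $M\le e^{-SR/2}$ on $[3R,\infty)$. Moreover,
$$M(\rho)=\int_{\mathbb R}\frac{\sin2Rs}{\pi s}\,e^{-Rs^2/(2S)}\cos(\rho s)\,ds. \tag{4.4}$$
Define
$$F(x)=\int_{|\xi|\le3R}e^{i\xi\cdot x}M(|\xi|)\,g(\xi)\,d\mu(\xi).$$
Extending this integral to all $\xi$ changes it by at most $e^{-SR/2}$. Insert (4.4), and use (4.3) for $|s|\le S$ and $|v|\le1$ for $|s|>S$. This gives
$$|F(x)|\le Ce^{-SR/2},\qquad|x|\le\delta.$$

For a real unit vector $\theta$, the entire function $F(z\theta)$ is bounded by $e^{3R|z|}$. Apply the two-constants theorem in the disk $|z|<b+1$ slit along $[-\delta,\delta]$. We obtain
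$$|F(x)|\le Ce^{-\beta SR/2+3(b+1)R},\qquad|x|\le b,$$
where $\beta\in(0,1]$ depends only on $\delta$ and $b$. Choose $S=2(3b+4)/\beta$. Then $|F|\le Ce^{-R}$ on the cube. Also,
$$|f-F|\le2e^{-SR/2}+\mu(|\xi|>R)^{1/2}.$$
Together with (4.2), this proves the estimate.

For sharpness, take the kernel of Example 1 and center the cube at the origin. For large $j$, choose an even $l\in[R_j/5,R_j/4]$. Let $Y$ be a real spherical harmonic of degree $l$, of norm one for the normalized surface measure $d\theta$. Then
$$f_j(x)=\sqrt{m_j}\int e^{iR_j\theta\cdot x}Y(\theta)\,d\theta$$
belongs to $B_1$. Since $Y$ is orthogonal to polynomials of degree less than $l$,
$$|f_j(x)|\le(eR_j|x|/l)^l\le e^{-R_j/5},\qquad|x|\le1/40.$$
Put $p=l+n/2-1$. By [10, Chapter IV],
$$|f_j(x)|=c_n\sqrt{m_j}\,(R_j|x|)^{1-n/2}\,|J_p(R_j|x|)\,Y(x/|x|)|.$$
The Bessel function satisfies $J_p(p)\ge cp^{-1/3}$ for large $p$ [12, Section 8.2]. So at some point with $|x|=p/R_j<1/2$,
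$$|f_j(x)|\ge c\sqrt{m_j}\,R_j^{-n}\ge\exp\{-CR_j^{1-1/n}\}.$$
Taking $T=R_j/5$ completes the proof. ∎

Theorems 2, 3 and 4 and Example 2 together prove Proposition 1.

## 5. GENERAL CONVOLUTION TYPE KERNELS

Without radial symmetry, a nonzero function may vanish on a half-space even under (1.2). What $(D_n)$ still forbids is a cap in the support.

**Theorem 5.** *Suppose that $(D_n)$ holds. Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $\Pi$ be an open half-space. If $f\in\mathcal H_K$ vanishes in a neighborhood of $\partial\Omega\cap\Pi$, then $f=0$ on $\Omega\cap\Pi$. In particular, if $f$ vanishes near $\partial\Omega$, then $f=0$ on $\Omega$.*

We shall show that the translates of a single cap already span too many dimensions. This requires a lower bound for a Fourier–Laplace transform. It is a version, off the real space and in several variables, of the classical convergence of the logarithmic integral [6]. We write $x=(x_1,x')$.

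**Lemma 5.1.** *Let $\varphi$ have compact support in $\{x_1\ge0\}$, with $\|\varphi\|_1\le1$ and $0\in\operatorname{supp}\varphi$. Let $h>0$. Then there are $y_j\to\infty$ with $\sum_j2^{-j}y_j<\infty$ such that, for large $j$, the set*
$$\Big\{\xi\in\mathbb R^n:\ \Big|\int\varphi(x)e^{i\xi\cdot x-y_jx_1}dx\Big|\ge e^{-hy_j/2}\Big\}$$
*has measure at least $c2^{jn}$.*

*Proof.* Put $\varepsilon=h/(32\pi\,3^{n-1})$. Choose $\psi\in C_c(-\infty,\varepsilon)$ and $\xi^0\in\mathbb R^n$ with
$$\int\varphi(x)\psi(x_1)e^{i\xi^0\cdot x}dx\ne0.$$
Define
$$\Phi(\zeta)=\int\varphi(x)e^{i(\zeta+\xi^0)\cdot x}dx,\qquad\zeta\in\mathbb C^n.$$
The function $z\mapsto\Phi(ze_1)$ is not identically zero, so $\Phi(iy_0e_1)\ne0$ for some $y_0>0$.

By continuity, there is a $\tau>0$ such that every $\theta=(1,\theta')$ with $|\theta'|\le\tau$ satisfies
$$|\theta'\cdot x'|\le\varepsilon\ \text{ on }\operatorname{supp}\varphi,\qquad|\Phi(iy_0\theta)|\ge c,\qquad\int\varphi(x)\psi(\theta\cdot x)e^{i\xi^0\cdot x}dx\ne0 .$$
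When $n=1$, the variables $x'$ and $\theta'$ are simply absent.

The function $\Psi_\theta(z)=e^{i\varepsilon z}\Phi(z\theta)$ is the Fourier–Laplace transform of a measure on $[0,\infty)$. This measure has norm at most $1$, and its support meets $[0,2\varepsilon)$. The canonical factorization of bounded analytic functions in the upper half-plane gives
$$-\ln|\Psi_\theta(z)|=\alpha_\theta y+\int Q(z,w)\,d\sigma_\theta(w),\qquad z=s+iy,\ y>0. \tag{5.1}$$
Here $0\le\alpha_\theta\le2\varepsilon$ by the Paley–Wiener theorem. The positive measure $\sigma_\theta$ has density $-\pi^{-1}\ln|\Psi_\theta|$ on $\mathbb R$. It also has mass $2\operatorname{Im}w$ at each zero $w$ in the upper half-plane, counted with multiplicity. The kernel is
$$Q(z,w)=\frac{y}{|z-w|^2}\quad(w\in\mathbb R),\qquad Q(z,w)=\frac1{2\operatorname{Im}w}\ln\Big|\frac{z-\bar w}{z-w}\Big|\quad(\operatorname{Im}w>0).$$
In both cases,
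$$\frac y{|z-\bar w|^2}\le Q(z,w)\le\frac y{|z-w|^2},\qquad\int_{\mathbb R}Q(s+iy,w)\,ds\le\pi. \tag{5.2}$$

The boundary values and the zero-counting measure of $\Psi_\theta$ depend measurably on $\theta$. Let $V(z)$ and $\sigma$ be the averages of $-\ln|\Psi_\theta(z)|$ and $\sigma_\theta$ over $|\theta'|\le\tau$. Evaluating (5.1) at $iy_0$ gives
$$\int\frac{d\sigma(w)}{1+|w|^2}<\infty.$$
Put $R=2^j$ and define
$$Z_j=\{R/2\le|w|\le8R\},\qquad y=y_j=\frac{\pi\sigma(Z_j)}{\varepsilon R}+\frac R{j^2}.$$
Then $y_j\to\infty$ and $\sum_j2^{-j}y_j<\infty$. In particular, $y\le R$ for large $j$.

Average $V(s+iy)$ over $s\in[R,2R]$. By (5.2), the set $Z_j$ contributes at most $\pi\sigma(Z_j)/R\le\varepsilon y$. Its complement contributes at most $Cy\int(R+|w|)^{-2}d\sigma=o(y)$. So for large $j$,
$$\frac1R\int_R^{2R}V(s+iy)\,ds\le4\varepsilon y. \tag{5.3}$$

It remains to make the transverse frequency real. Put $v(\xi)=-\ln|\Phi(\xi+iye_1)|\ge0$. For fixed $z=s+iy$, the function $w\mapsto e^{i\varepsilon w}\Phi(z,w\theta')$ is bounded by $1$ in the upper half-plane. At $w=z$ it equals $\Psi_\theta(z)$. The Poisson kernel of $z$ is at least $1/(2\pi y)$ on $[s,s+y]$, so the Poisson inequality gives
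$$\frac1y\int_s^{s+y}v(s,r\theta')\,dr\le-2\pi\ln|\Psi_\theta(z)|.$$
Average this over $\theta'$ and $s$, noting that $R\le r\le3R$. By (5.3), the mean of $v$ over the cylinder $[R,2R]\times\{|\xi'|\le\tau R\}$ is at most
$$8\pi\,3^{n-1}\varepsilon y=hy/4.$$
So $v\le hy/2$ on at least half of the cylinder. Translating by $\xi^0$ proves the lemma. ∎

*Proof of Theorem 5.* Let $f\in B_1$ and $\Pi=\{x\cdot e<p\}$, and suppose that $\operatorname{supp}f$ meets $\Omega\cap\Pi$. Choose $p'<p$ so that the compact set
$$\operatorname{supp}f\cap\overline\Omega\cap\{x\cdot e\le p'\}\subset\Omega$$
contains a point with $x\cdot e<p'$. For large $M$, a point of this set farthest from $Me$ also has $x\cdot e<p'$. Near that point, $\operatorname{supp}f$ lies in a closed ball whose boundary passes through the point.

After a rigid motion we therefore have $0\in\operatorname{supp}f$ and
$$\operatorname{supp}f\cap[-3a,3a]^n\subset\{x_1\ge b|x'|^2\}$$
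for some $a,b>0$. Take $a$ so small that $W=[-a,a]^n$ fits into a translate of the original cube. Put $h=\min\{a,ba^2\}$. Let $\varphi$ equal $f$ on $[-3a,3a]^n\cap\{x_1\le h\}$, and zero elsewhere. Then $\varphi$ is supported in $W$ and satisfies the hypotheses of Lemma 5.1.

Let $j$ be large and $y=y_j$. Average over the translates of the lattice $(\pi/a)\mathbb Z^n$. One of them contains a finite set $\Lambda$ of $m\ge c2^{jn}$ points of the set in Lemma 5.1. For $\beta\in\mathbb C^\Lambda$, define
$$G(u)=\sum_{\xi\in\Lambda}\beta_\xi e^{-i\xi\cdot u},\qquad F(x)=\int_{2W}f(x-u)\,e^{yu_1}G(u)\,du .$$
The exponentials are orthogonal on $W$ and on $2W$, so $\|G\|_{L^1(2W)}\le C|\beta|$. By translation invariance, $F$ lies in the complexification of $\mathcal H_K$, and
$$\|F\|_K\le Ce^{2ay}|\beta|.$$

Let $x\in W$ and substitute $w=x-u$. The new domain of integration contains $W$ and lies in $3W$. On $3W$ we have $|f(w)-\varphi(w)|e^{-yw_1}\le e^{-hy}$. Hence
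$$e^{-yx_1}F(x)=\sum_{\xi\in\Lambda}\beta_\xi e^{-i\xi\cdot x}\int\varphi(w)e^{i\xi\cdot w-yw_1}dw+O(e^{-hy}|\beta|).$$
By the choice of $\Lambda$, for large $j$,
$$\|F\|_{L^2(W)}\ge ce^{-ay-hy/2}|\beta|.$$
Since $h\le a$, the functions $F$ form an $m$-dimensional space whose nonzero elements satisfy $\|F\|_{L^2(W)}>e^{-4ay}\|F\|_K$. By the min–max principle, $\lambda_m>e^{-8ay}$. Thus, with $t_j=4ay_j$,
$$d(t_j)\ge c2^{jn},\qquad j\ge j_0 .$$

Given $t\ge t_{j_0}$, let $j>j_0$ be the first index with $t_j>t$. Then $d(t)\ge d(t_{j-1})$, so $d(t)^{-1/n}\le C2^{-j}$. It follows that
$$\int_{t_{j_0}}^\infty d(t)^{-1/n}dt\le C\sum_j2^{-j}t_j<\infty .$$
By Lemma 3.1, this contradicts $(D_n)$. ∎

Our results concern functions that vanish, or are small, on open sets. Under a decay condition on $\mu$, Beurling's theorem (see [6]) also covers sets of positive measure on the line. We do not know whether Theorem 2 extends to such sets under the same condition on the covering number.
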